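\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\Pip}{\Pi_{\mathrm{p}}}
\newcommand{\Pp}{P_{\mathrm{p}}^\star}
\newcommand{\Dp}{D_{\mathrm{p}}^\star}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Hel}{D_{\mathrm{H}}^2}
\newcommand{\JS}{D_{\mathrm{JS}}}
\newcommand{\Ot}{\widetilde{O}}

\title{The Label Complexity of Constrained Alignment\\ without a Parametrization Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many preference labels are needed to align a language model under $m$ constraints. The model class is a finite set of log-cardinality $d\ge m$, and the Bradley--Terry scores are arbitrary functions with values in $[0,B]$. Nothing is assumed to be realizable, even approximately. We give a multi-shot dual method that searches the class only through unconstrained alignment. With high probability it returns a mixture of trained models that satisfies every constraint exactly and is $\epsilon$-optimal against every feasible model in the class. It uses
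\[
\Ot\left(\frac{1}{\zeta^2}\left[\frac{(C+e^B)\,d}{\epsilon\max(\beta,\epsilon)}+\frac{m\,e^B}{\epsilon^2}\right]\right)
\]
adaptively chosen labels, where $\beta$ is the KL weight, $C$ is the coverage coefficient and $\zeta$ is the Slater margin. We prove a lower bound that matches in all seven parameters, up to logarithms and powers of $B$, even when the class contains the optimal policy. Thus misspecification has no minimax cost, and the model size does not multiply the number of constraints. A method that divides its labels among the constraints in advance must pay the first term $m$ times.
\end{abstract}

\section{Introduction}

A language model is expected to be helpful, and also to be harmless, truthful or fair. Constrained alignment expresses this as the maximization of a KL-regularized reward subject to lower bounds on $m$ utilities~\cite{dai,huang,wachi}. The reward and the utilities are unknown. They are observed through human comparisons of responses, and these labels are expensive.

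Zhang, Li, Hounie, Bastani, Ding and Ribeiro~\cite{source} asked whether methods that train a parametrized model can find an optimal constrained policy. Their multi-shot method alternates unconstrained alignment with dual descent, and they bound its suboptimality and constraint violation by $O(\sqrt\nu)$. The \emph{parametrization gap} $\nu$ is the accuracy with which the model class approximates every policy. No amount of data reduces this error, and the analysis takes the reward and the utilities as given. They leave sample complexity, robustness and the optimality of preference-based methods open.

Later work treats parts of this problem. Li, Ju and Shroff~\cite{li} prove last-iterate convergence to a neighborhood whose size depends on the parametrization error. Wei et al.~\cite{wei} bound the suboptimality and violation of primal-dual direct preference optimization, and Chen et al.~\cite{chenw} study safe exploration from preferences. Latham and Moharrami~\cite{latham} obtain exact feasibility from offline data when the scores are linear in $d$ known features, with a sample size of order $d/\epsilon^2$. Without constraints, KL regularization gives rates of order $1/(\beta\epsilon)$ when the reward lies in a known class~\cite{zhaoh,zhaoq}, and the extension in~\cite{hong} pays for misspecification. To our knowledge, the following question has remained open.

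\begin{center}
\emph{How many labels does it take to satisfy the constraints exactly and match the best\\ feasible model, if nothing is assumed about how well the models fit?}
\end{center}

\textbf{Contribution}. We answer this question for learners that choose their comparisons and may repeat them.
\begin{itemize}
\item We give a dual method whose output is exactly feasible for the true utilities and $\epsilon$-optimal against the whole class (Theorem~\ref{thm:upper}). The guarantee has no parametrization gap and no reward-model error. The method uses the unconstrained alignment oracle of~\cite{source}, and needs no curvature of the dual function.
\item We prove that its label complexity is minimax optimal (Theorem~\ref{thm:lower}). The model size $d$ is not multiplied by $m$. For $\epsilon\le\beta$ it enters only at order $1/\epsilon$, and the term of order $1/\epsilon^2$ is dimension-free.
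\item The method lets the dual variable steer the annotation, returns a mixture, and labels some prompts repeatedly. We show that none of these three features can be dropped (Theorem~\ref{thm:need}).
\end{itemize}

Several ingredients have precedents. Mixtures are a standard remedy for non-convexity in constrained learning~\cite{agarwal,cotter}. Our estimate of a score difference is a form of inverse binomial sampling~\cite{degroot,ibs}. The limits of single comparisons and the use of repeated ones are studied for heterogeneous annotators in~\cite{golz,aiyer}, and the benefit of comparing responses of similar quality appears in~\cite{chenm}. Our primal step adapts the star and midpoint estimators~\cite{audibert,kanade}. Sampling according to dual weights, and reusing the samples, come from multi-distribution learning~\cite{hjz,zzcdl}. In particular, Zhang et al.~\cite{zzcdl} first bounded the sum of the running maxima of such weights.

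The new work lies in making these ideas compatible. We obtain the fast rate from two standard alignment calls. Their mixture lies outside the class, so it does not supply an accurate dual subgradient, which the argument for sample reuse needs. We resolve this with a stopping rule, and with a short chaining bound on the dual trajectory that needs only the \emph{sum} of the subgradient errors to be small.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:feedback} turns preference labels into estimates of scores.

\subsection{Constrained alignment problem}\label{sec:problem}

Prompts $x$ are drawn from a distribution $\mathcal D$ on a finite set. Each prompt has a finite set of responses, on which the reference policy $\pref(\cdot|x)$ is positive. No bound depends on the sizes of these sets. The reward $r=g_0$ and the utilities $g_1,\dots,g_m$ are arbitrary functions of $(x,y)$ with values in $[0,B]$, where $B\ge1$. We call $i\in\{0,\dots,m\}$ a \emph{criterion}.

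Divergences between policies are averaged over $x\sim\mathcal D$. Besides $\KL$, we use
\[
\Hel(\pi,\pi')=\E_x\sum_y\Big(\sqrt{\pi(y|x)}-\sqrt{\pi'(y|x)}\Big)^2,\qquad
\JS(\pi,\pi')=\tfrac12\KL\big(\pi\,\|\,\tfrac{\pi+\pi'}2\big)+\tfrac12\KL\big(\pi'\,\|\,\tfrac{\pi+\pi'}2\big).
\]
Given $\beta\in(0,1]$ and thresholds $b_i\in[0,B]$, put
\[
G_i(\pi)=\E_x\big[\E_{y\sim\pi}\,g_i(x,y)-\E_{y\sim\pref}\,g_i(x,y)\big],\qquad
J(\pi)=G_0(\pi)-\beta\KL(\pi\|\pref),
\]
and $H_i(\pi)=G_i(\pi)-b_i$. Let $\Pip$ be a finite class of policies with $\log|\Pip|\le d$, where $d\ge1$. For a network, $d$ can be the number of bits in its trainable weights. Up to an additive constant in the objective, the problem of~\cite{source} is
\begin{equation}\label{eq:problem}
\Pp=\max\big\{J(\pi):\ \pi\in\Pip,\ H_i(\pi)\ge0\text{ for }i=1,\dots,m\big\}.
\end{equation}
Its dual value is $\Dp=\inf_{\lambda\ge0}\max_{\pi\in\Pip}\{J(\pi)+\lambda^\top H(\pi)\}$, and $\Dp\ge\Pp$ by weak duality.

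\begin{assumption}[Coverage]\label{as:cov}
Every $\pi\in\Pip$ satisfies $\pi\le C\pref$ pointwise.
\end{assumption}

\begin{assumption}[Slater margin]\label{as:slater}
For a given $\zeta\in(0,1]$, some unknown $\pi\in\Pip$ has $H_i(\pi)\ge\zeta$ for all $i\ge1$.
\end{assumption}

Coverage is really needed only for the competitor and the Slater policy. Indeed, any model can be modified to keep its response with probability $\min(1,C\pref/\pi)$ and otherwise to resample from $\pref$. The modified class has coverage $C+1$, and policies with $\pi\le C\pref$ are unchanged.

As in Algorithm~1 of~\cite{source}, the prompt distribution is known, and quantities that involve no labels, such as divergences between trained policies, can be evaluated. An \emph{alignment call} takes a function $f$ and a weight $\beta'>0$. It returns a member of $\Pip$ that maximizes $\E_x\E_{y\sim\pi}f(x,y)-\beta'\KL(\pi\|\pref)$ up to a stated additive tolerance.

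Throughout, $\bar\beta=\max(\beta,\epsilon)$. The notation $\Ot$ and $\widetilde\Theta$ hides polynomials in $B$ and in the logarithms of $C$, $d$, $m+1$, $1/\zeta$, $1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

\subsection{Preference feedback}\label{sec:feedback}

The learner knows $\mathcal D$, $\pref$, $\Pip$, the thresholds and the numerical parameters, but not the scores. A query $(i,x,y,y')$ returns one \emph{label}. It equals $+1$ with probability $\sigma(g_i(x,y)-g_i(x,y'))$, where $\sigma(z)=1/(1+e^{-z})$, and equals $-1$ otherwise. The noise is independent across queries, including repeated ones.

The \emph{label complexity} $N^\star$ is the least budget with which some algorithm, on every instance with the given parameters, returns with probability at least $0.9$ a policy $\widehat\pi$ with $H(\widehat\pi)\ge0$ and $J(\widehat\pi)\ge\Pp-\epsilon$. The output need not belong to $\Pip$.

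Fix $\xi\in(0,1/e]$, and let $K=\lceil(1+e^B)\log(1/\xi)\rceil$ and $W=2(1+\log K)$. Note that $W\ge2(B+1)$. To form a \emph{pair estimate}, repeat a query until a label differs from the first one or $K$ labels have been collected. If the initial run of equal labels has length $k$, let $Z$ be the first label times $1+\frac12+\dots+\frac1k$.

\begin{lemma}[Pair estimate]\label{lem:pair}
Let $\Delta=g_i(x,y)-g_i(x,y')$. Then $|Z|\le W/2$ and $|\E Z-\Delta|\le\xi$. The expected number of labels is at most $2+e^{|\Delta|}$.
\end{lemma}

The exponential cost can be shared among all responses to one prompt.

\begin{lemma}[Batch estimate]\label{lem:batch}
Given $i$, $x$ and responses $y_0,\dots,y_M$, one can compute $Z_1,\dots,Z_M$ with $|Z_j|\le W$ and $|\E Z_j-(g_i(x,y_j)-g_i(x,y_0))|\le2\xi$, using $O(BM\log(2MK)+Be^B)$ labels in expectation.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

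\section{Method and Optimality Analysis}\label{sec:main}

We describe the method in Section~\ref{sec:method}, state its guarantee in Section~\ref{sec:upper}, and give the lower bounds in Section~\ref{sec:lower}. The proofs are in Appendix~\ref{app:main}.

\subsection{Dual-based alignment with label reuse}\label{sec:method}

For an accuracy $\epsilon\le1/4$ and $\delta\in(0,1)$, set
\begin{gather*}
R=B+\log C,\qquad \Lambda=\frac{2(R+1)}{\zeta},\qquad \xi=\frac{\epsilon}{100\Lambda},\qquad \Gamma=\Lambda W,\qquad \kappa=2+\log\frac C\epsilon,\\
\gamma=\frac{\beta}{40\kappa},\qquad \bar\gamma=\max\Big(\gamma,\frac{\epsilon}{24}\Big),\qquad \eta=\frac{\epsilon}{2\Gamma^2},\qquad
T=\Big\lceil\frac{512\,\Gamma^2}{\epsilon^2}\log\frac{2(m+1)}{\delta}\Big\rceil.
\end{gather*}
Let $n$ be the least positive integer such that
\begin{equation}\label{eq:n}
n\ \ge\ \frac{24000\,\Gamma^2\iota}{\bar\gamma\epsilon},\qquad\text{where }\iota=2d+m\log(n+1)+\log\frac{2\Gamma}{\delta\epsilon}.
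\end{equation}
Thus $T=\Ot(1/(\zeta^2\epsilon^2))$ and $n=\Ot((d+m)/(\zeta^2\epsilon\bar\beta))$.

We encode the multipliers by a probability vector $w$ on $\{0,\dots,m\}$, whose coordinate $0$ is a slack. The Lagrangian and the dual function become
\[
L(\pi,w)=J(\pi)+\Lambda\sum_{i=1}^m w_iH_i(\pi),\qquad \phi(w)=\max_{\pi\in\Pip}L(\pi,w)\ \ge\ \Dp.
\]

A \emph{session} for criterion $i$ draws $x\sim\mathcal D$ and independent $y_0,\dots,y_M\sim\pref(\cdot|x)$, with $M=\lceil C\rceil$, and applies Lemma~\ref{lem:batch}. It yields the linear functional
\begin{equation}\label{eq:session}
X(\pi)=\frac1M\sum_{j=1}^M\frac{\pi(y_j|x)}{\pref(y_j|x)}\,Z_j,\qquad\text{which satisfies }|\E X(\pi)-G_i(\pi)|\le2\xi.
\end{equation}
Each criterion $i$ has independent sessions $X_{i,1},\dots,X_{i,n}$. A session is \emph{opened}, and its labels are paid for, only when it is first needed. The empirical Lagrangian is
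\[
\widehat F_w(\pi)=\frac1n\sum_{k=1}^nX_{0,k}(\pi)+\frac\Lambda n\sum_{i=1}^m\sum_{k=1}^{\lfloor nw_i\rfloor}X_{i,k}(\pi)-\beta\KL(\pi\|\pref).
\]

\begin{algorithm}[t]
\caption{Dual-based alignment with label reuse}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: thresholds $b\in[0,B+1]^m$, accuracy $\epsilon\le1/4$, failure probability $\delta$.
\State Let $w_1$ be uniform on $\{0,\dots,m\}$.
\For{$t=1,2,\dots$}
\State Open the sessions that appear in $\widehat F_{w_t}$ and are not yet open.
\State Let $\pi_t'$ maximize $\widehat F_{w_t}(\pi)$ over $\Pip$ within $\epsilon/8$. Put $q_t=(1-\epsilon)\pi'_t+\epsilon\pref$.
\State Let $\pi_t''$ maximize $\widehat F_{w_t}(\pi)+2\gamma\KL(\pi\|q_t)$ over $\Pip$ within $\epsilon/8$.
\State Put $\pi_t=(\pi_t'+\pi_t'')/2$ and $s_t=\beta\JS(\pi_t',\pi_t'')$.
\State For each $i\ge1$, draw $x\sim\mathcal D$, $y\sim\pi_t$, $y'\sim\pref$ and form a fresh pair estimate $Z_{t,i}$.
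\State Put $u_{t,0}=0$, $u_{t,i}=\Lambda(Z_{t,i}-b_i)$ for $i\ge1$, and $w_{t+1,i}\propto w_{t,i}\exp(-\eta u_{t,i})$.
\State If $\sum_{k\le t}(s_k/2+\epsilon)\ge\epsilon T$, set $\tau=t$ and \textbf{return} $\bar\pi=\frac1\tau\sum_{k\le\tau}\pi_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} stops at a time $\tau\le T$. Both of its maximizations are alignment calls. The data-dependent part of $\widehat F_{w_t}$ is linear in $\pi$, so it equals $\E_x\E_{y\sim\pi}f(x,y)$ for a known $f$. The second call uses the reward $f+2\gamma\log(\pref/q_t)$ and the weight $\beta-2\gamma>0$.

\subsection{Optimality of objective and constraints}\label{sec:upper}

The estimation error between two policies is controlled by their Hellinger distance.

\begin{lemma}[Uniform estimation]\label{lem:conc}
Let Assumption~\ref{as:cov} hold. On an event $\mathcal E$ of probability at least $1-\delta\epsilon/(2\Gamma)$, for all $w$ and all $\pi,\pi'\in\Pip$,
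\[
L(\pi,w)-L(\pi',w)\ \le\ \widehat F_w(\pi)-\widehat F_w(\pi')+\gamma\Hel(\pi,\pi')+\epsilon/3.
\]
\end{lemma}

The second alignment call is pushed away from the first. If it stays close, then the first was nearly optimal. If it moves far, then mixing the two lowers the KL penalty by $s_t$, which pays for the estimation error.

\begin{lemma}[Two alignment calls]\label{lem:primal}
Let $\bar L_t(w)=\frac12L(\pi_t',w)+\frac12L(\pi''_t,w)$. Then $L(\pi_t,w)=\bar L_t(w)+s_t$ for all $w$. On $\mathcal E$, for all $t\le\tau$,
\[
\bar L_t(w_t)\ \ge\ \phi(w_t)-s_t/2-\epsilon.
\]
\end{lemma}

The dual step therefore follows a subgradient of $\phi$ only up to an error of about $s_t/2+\epsilon$, which may be much larger than $\epsilon$. The algorithm stops when these errors add up to $\epsilon T$. By then the gains from mixing have paid for the dual regret. Write $v(\pi)=\max\{0,-H_1(\pi),\dots,-H_m(\pi)\}$.

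\begin{lemma}[Penalized optimality]\label{lem:pen}
Let Assumption~\ref{as:cov} hold, and define $v$ and $\Dp$ with the input thresholds. With probability at least $1-\delta$,
\[
J(\bar\pi)-\Lambda v(\bar\pi)\ \ge\ \frac1\tau\sum_{t\le\tau}J(\pi_t)-\Lambda v(\bar\pi)\ \ge\ \Dp-2\epsilon.
\]
\end{lemma}

The algorithm opens at most $n+n\sum_i\max_{t\le\tau}w_{t,i}$ sessions. The sum could a priori be of order $m$, but it is only polylogarithmic.

\begin{lemma}[Dual trajectory]\label{lem:traj}
Under Assumption~\ref{as:cov}, $\ \E\sum_{i=0}^m\max_{t\le\tau}w_{t,i}=O\big(\log^2T\cdot\log\frac{2(m+1)}\delta\big)$.
\end{lemma}

The full method runs Algorithm~\ref{alg} twice. The first run uses raised thresholds and finds a strictly feasible policy. Mixing it into the output of the second run removes any remaining violation.

\begin{theorem}[Exact feasibility and optimality]\label{thm:upper}
Let Assumptions~\ref{as:cov} and~\ref{as:slater} hold, and let $\epsilon,\delta\in(0,1)$. There is an algorithm that returns a mixture $\widehat\pi$ of members of $\Pip$ such that, with probability at least $1-\delta$,
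\[
H_i(\widehat\pi)\ge0\quad\text{for all }i\ge1,\qquad J(\widehat\pi)\ \ge\ \Dp-\epsilon\ \ge\ \Pp-\epsilon.
\]
It makes $\Ot(1/(\zeta^2\epsilon^2))$ alignment calls with tolerance $\epsilon/32$, and its expected number of labels is
\begin{equation}\label{eq:upper}
\Ot\left(\frac{(C+e^B)(d+m)}{\zeta^2\,\epsilon\,\bar\beta}+\frac{m\,e^B}{\zeta^2\epsilon^2}\right).
\end{equation}
With $\Ot((m+1)^2e^B/(\zeta^2\epsilon^2))$ further labels, the mixture can be taken to have at most $4m+8$ components.
\end{theorem}

A mixture is served by drawing one component per prompt, so generating a response runs a single model. The theorem also tolerates annotators who disagree. Suppose that each session, and each pair estimate outside a session, is answered by one independently drawn annotator with personal scores in $[0,B]$. Lemmas~\ref{lem:pair} and~\ref{lem:batch} hold conditionally on the annotator, and the proof uses the labels only through them. Hence Theorem~\ref{thm:upper} holds for the population-average scores.

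\subsection{Optimality of label complexity}\label{sec:lower}

The lower bound allows adaptive queries, unlimited computation and arbitrary output policies.

\begin{theorem}[Minimax label complexity]\label{thm:lower}
Let $2\le m\le d$, $B\ge3$, $C\ge2$ and $\zeta,\epsilon\le10^{-5}$. Suppose that $\bar\beta\log C\le1$ and $d\ge4\log(C/\epsilon)$. Then, for an absolute constant $c>0$,
\[
N^\star\ \ge\ c\,(N_1+N_2),\qquad N_1=\frac{(C+e^B)\,d}{\zeta^2\,\epsilon\,\bar\beta\,\log^3(C/\epsilon)},\qquad N_2=\frac{m\,e^B}{\zeta^2\epsilon^2}.
\]
This remains true if $\Pip$ is promised to contain the constrained optimum over all policies. Consequently,
\[
N^\star=\widetilde\Theta\left(\frac1{\zeta^2}\left[\frac{(C+e^B)\,d}{\epsilon\max(\beta,\epsilon)}+\frac{m\,e^B}{\epsilon^2}\right]\right).
\]
\end{theorem}

The first term is the cost of learning a good policy, and the second is the cost of locating the boundary of each constraint. Since the lower bound holds for classes that contain the optimum, misspecification does not raise the minimax rate.

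\begin{theorem}[Necessary features]\label{thm:need}
\leavevmode
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:lower}, suppose that a deterministic budget for each criterion is fixed before any label is seen. Then the budgets must add up to $\Omega(mN_1)$.
\item[(b)] In the same setting, if the output must belong to $\Pip$, then no finite budget suffices.
\item[(c)] If at most $k$ labels may be requested on each prompt and $\epsilon<4^{-k}/(48(k+2)^2)$, then no finite budget suffices, even for $m=0$, $B=3$ and $C=|\Pip|=2$.
\end{enumerate}
\end{theorem}

Part (a) covers every pipeline that first fits one score model per criterion on datasets of fixed sizes. Part (c) shows that an approximation term is unavoidable when each prompt has a bounded number of labels. It is a moment-matching argument in the style of~\cite{lepski}, and is the counterpart for prompts of the obstruction studied for annotators in~\cite{golz,aiyer}.

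\section{Conclusion}

A dual method can satisfy the true constraints exactly and match the best feasible model from preference labels alone, however poorly the class approximates the optimal policy. It does so with the minimax number of labels, up to logarithms and powers of $B$.

\textbf{Limitations}: The output is a mixture and the labels are queried actively, as Theorem~\ref{thm:need} requires. Like~\cite{source}, we assume that unconstrained alignment can be solved to near-global optimality. The factors $C$ and $e^B$ are necessary in the worst case, but can be large. We have not optimized the constants, the number of alignment calls or the cost of pruning the mixture, and we report no experiments.

\appendix

\section{Proofs in Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:pair}}

Clearly $|Z|\le1+\log K$. Let $p=\sigma(\Delta)$, $q=1-p$ and $\bar p=\max(p,q)$. We have
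\[
Z=\sum_{j=1}^K\frac1j\big(\one\{\text{the first $j$ labels are }{+1}\}-\one\{\text{the first $j$ labels are }{-1}\}\big),
\]
so $\E Z=\sum_{j\le K}(p^j-q^j)/j$. The full series sums to $\log(p/q)=\Delta$. Since $K(1-\bar p)\ge\log(1/\xi)\ge1$, its tail is at most $\bar p^K/(K(1-\bar p))\le\xi$ in absolute value. Label $j+1$ is requested only if the first $j$ agree. The expected number of labels is therefore at most $1+\sum_{j\ge1}(p^j+q^j)=1+e^\Delta+e^{-\Delta}$. \qed

\subsection{Proof of Lemma~\ref{lem:batch}}

Scan $y_1,\dots,y_M$, keeping a list of \emph{anchors} that is initially empty. Compare the current response $k_0$ times with each anchor. If its winning frequency against some anchor lies in $[\sigma(-3/2),\sigma(3/2)]$, attach it to one such anchor. Otherwise make it an anchor.

Then, with fresh labels, form a pair estimate of each attached response against its anchor, and of each anchor against $y_0$. Let $Z_j$ be the sum of the one or two estimates on the path from $y_j$ to $y_0$. Whatever the scan produced, Lemma~\ref{lem:pair} gives the bounds on $|Z_j|$ and on its bias.

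By Hoeffding's inequality, some $k_0=O(\log(2MK))$ makes all frequencies accurate to $0.06$ with probability at least $1-1/(MK)$. Both $\sigma(2)-\sigma(3/2)$ and $\sigma(3/2)-\sigma(1)$ exceed $0.06$. On this event, each attached response thus has a score within $2$ of its anchor, and the scores of distinct anchors differ by at least $1$. So there are at most $B+1$ anchors, and the conditional expected cost is at most
\[
M(B+1)k_0+M(2+e^2)+(B+1)(2+e^B).
\]
Off this event the cost is at most $M^2k_0+MK$, which adds at most $Mk_0+1$ to the expectation. \qed

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:conc}}

Fix $\pi,\pi'\in\Pip$ and one session, and put
\[
Y=X(\pi')-X(\pi),\qquad U_j=\frac{|\pi(y_j|x)-\pi'(y_j|x)|}{M\pref(y_j|x)}\in[0,1],\qquad U=\sum_{j=1}^MU_j.
\]
Then $|Y|\le WU$. Condition on $x$, and let $h^2$ be the squared Hellinger distance at $x$. The $U_j$ are independent. By Cauchy--Schwarz and Assumption~\ref{as:cov},
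\[
\E U=\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1\le\min(2,2h),\qquad
\operatorname{Var}U\le\frac1M\sum_y\frac{(\pi-\pi')^2}{\pref}\le\frac{4Ch^2}M\le4h^2.
\]
So $\E U^2\le8h^2$. Also $\E e^U\le\prod_j(1+(e-1)\E U_j)\le e^{2(e-1)}$. For any $j,l$, bounding the factors $e^{U_j}$ and $e^{U_l}$ by $e$ gives $\E[U_jU_le^U]\le e^2\,\E[U_jU_l]\,\E e^U$. Hence $\E[U^2e^U]\le8e^{2e}h^2\le2000h^2$. Now average over $x$ and use $e^z\le1+z+\frac12z^2e^{|z|}$. For $0\le\alpha\le1/W$,
\begin{equation}\label{eq:mgf}
\log\E e^{\alpha(Y-\E Y)}\le1000\,\alpha^2W^2\Hel(\pi,\pi').
\end{equation}

Fix the counts $(\lfloor nw_i\rfloor)_{i\ge1}$. The deviation of $\widehat F_w(\pi')-\widehat F_w(\pi)$ from its mean is $\Lambda/n$ times a sum of at most $2n$ independent terms. Each has the form $Y-\E Y$ times a coefficient in $[0,1]$. Apply~\eqref{eq:mgf} and Chernoff's bound with $\alpha=\bar\gamma/(2000\Lambda W^2)$. With probability at least $1-e^{-\iota}$, the deviation is at most
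\[
\bar\gamma\,\Hel(\pi,\pi')+\frac{2000\,\Gamma^2\iota}{\bar\gamma n}\ \le\ \gamma\Hel(\pi,\pi')+\frac\epsilon{12}+\frac\epsilon{12},
\]
where we used $\Hel\le2$ and~\eqref{eq:n}. A union bound over at most $e^{2d}(n+1)^m$ ordered pairs and count vectors defines $\mathcal E$.

It remains to compare the mean with $L(\pi',w)-L(\pi,w)$. By~\eqref{eq:session}, the bias contributes at most $4\xi(1+\Lambda)\le\epsilon/12$. Rounding the counts contributes at most $\Lambda mB/n\le\epsilon/12$. \qed

\subsection{Proof of Lemma~\ref{lem:primal}}

The first claim follows from the linearity of each $G_i$ and the identity
\[
\KL(\pi_t\|\pref)=\tfrac12\KL(\pi'_t\|\pref)+\tfrac12\KL(\pi''_t\|\pref)-\JS(\pi'_t,\pi''_t).
\]
We use the standard facts that $\Hel\le\KL$, that $\Hel$ is at most the $\ell_1$ distance, and that $D_{\mathrm H}$ obeys the triangle inequality. We also use that $\KL(p\|q)\le(2+\log Q)\Hel(p,q)$ whenever $p\le Qq$~\cite{yang}. This last bound is the integral of $z\log z-z+1\le(2+\log Q)(\sqrt z-1)^2$, valid for $0\le z\le Q$.

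Drop $t$ and $w_t$ from the notation, and put $h^2=\Hel(\pi',\pi'')$. Then
\[
s\ \ge\ \tfrac\beta2\big(\Hel(\pi',\pi_t)+\Hel(\pi'',\pi_t)\big)\ \ge\ \beta h^2/4.
\]
We have $\Hel(q,\pi')\le2\epsilon$, and every $\pi\in\Pip$ satisfies $\pi\le(C/\epsilon)q$. Hence
\begin{equation}\label{eq:klh}
\Hel(\pi,\pi')\le2\KL(\pi\|q)+4\epsilon,\qquad \KL(\pi''\|q)\le\kappa(2h^2+4\epsilon).
\end{equation}

Let $\pi^\circ$ maximize $L$ over $\Pip$, and put $\Delta=\widehat F(\pi')-\widehat F(\pi'')\ge-\epsilon/8$. By Lemma~\ref{lem:conc}, \eqref{eq:klh} and the choice of $\pi''$,
\begin{align*}
L(\pi^\circ)-L(\pi')&\le\widehat F(\pi^\circ)+2\gamma\KL(\pi^\circ\|q)-\widehat F(\pi')+4\gamma\epsilon+\epsilon/3\\
&\le-\Delta+2\gamma\kappa(2h^2+4\epsilon)+4\gamma\epsilon+\epsilon/8+\epsilon/3.
\end{align*}
Lemma~\ref{lem:conc} also gives $L(\pi')-L(\pi'')\le\Delta+\gamma h^2+\epsilon/3$. Add half of this inequality to the previous one. Since $\kappa\ge2$ and $\beta\le1$,
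\[
\phi-\bar L\ \le\ 5\kappa\gamma h^2+10\kappa\gamma\epsilon+\frac{11\epsilon}{16}\ =\ \frac{\beta h^2}8+\frac{\beta\epsilon}4+\frac{11\epsilon}{16}\ \le\ \frac s2+\epsilon.\qed
\]

\subsection{Proof of Lemma~\ref{lem:pen}}

For $t>\tau$, set $u_t=0$ and $w_{t+1}=w_t$. Let $\mathcal F_t$ be generated by all sessions, opened or not, and by everything that precedes the draws for the pair estimates of round $t$. Then $w_t$, $\pi'_t$, $\pi''_t$ and the event $\{t\le\tau\}$ are $\mathcal F_t$-measurable. Put $\bar u_t=\E[u_t\mid\mathcal F_t]$. By Lemma~\ref{lem:pair}, $\|u_t\|_\infty\le\Gamma$, and for $t\le\tau$ and all $w$,
\begin{equation}\label{eq:bias}
\big|\langle\bar u_t,w-w_t\rangle-\big(L(\pi_t,w)-L(\pi_t,w_t)\big)\big|\le2\Lambda\xi\le\epsilon/4.
\end{equation}
By Hoeffding's lemma, for all $w$,
\begin{equation}\label{eq:step}
\KL(w\|w_{t+1})-\KL(w\|w_t)=\eta\langle u_t,w\rangle+\log\sum_iw_{t,i}e^{-\eta u_{t,i}}\le\eta\langle u_t,w-w_t\rangle+\frac{\eta^2\Gamma^2}2.
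\end{equation}

Let $w$ be a vertex of the simplex. Summing~\eqref{eq:step} gives
\[
\sum_{t\le T}\langle u_t,w_t-w\rangle\le\frac{\log(m+1)}\eta+\frac{\eta\Gamma^2T}2\le\frac{\epsilon T}2.
\]
The martingale differences $\langle\bar u_t-u_t,w_t-w\rangle$ are bounded by $4\Gamma$. By Azuma's inequality and the choice of $T$, with probability at least $1-\delta/2$ their sum is at most $\epsilon T/4$ for all $m+1$ vertices. On this event and $\mathcal E$, \eqref{eq:bias} and Lemma~\ref{lem:primal} yield
\[
\sum_{t\le\tau}L(\pi_t,w)\ \ge\ \sum_{t\le\tau}L(\pi_t,w_t)-\epsilon T\ \ge\ \tau(\Dp-2\epsilon)+\sum_{t\le\tau}\Big(\frac{s_t}2+\epsilon\Big)-\epsilon T\ \ge\ \tau(\Dp-2\epsilon).
\]
The last step is the stopping rule. Dividing by $\tau$ and minimizing over the vertices gives the second inequality of the lemma. The first is the concavity of $J$. \qed

\subsection{Proof of Lemma~\ref{lem:traj}}

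\emph{Subgradient errors.} Put $\psi=\phi-\min\phi\ge0$ and $\chi_t=\one\{t\le\tau\}$. Let $e_t=\phi(w_t)-\bar L_t(w_t)+\epsilon/4$ for $t\le\tau$, and $e_t=0$ otherwise. Since $\bar L_t\le\phi$ and $L(\pi_t,\cdot)=\bar L_t+s_t$, \eqref{eq:bias} gives, for all $t$ and $w$,
\begin{equation}\label{eq:subgrad}
\langle\bar u_t,w-w_t\rangle\le\chi_t\big(\psi(w)-\psi(w_t)\big)+e_t.
\end{equation}
We always have $0\le e_t\le R+\Lambda B+1\le\Gamma$ and $s_t/2+\epsilon\le1$. On $\mathcal E$, Lemma~\ref{lem:primal} and the stopping rule give $\sum_te_t\le\frac54(\epsilon T+1)$. Since $\Pr(\mathcal E^c)\le\epsilon/\Gamma$ and $\epsilon T\ge1$, it follows that $\E\sum_te_t\le4\epsilon T$.

For $t\le T$ define
\[
a_t=\eta\,\E[\chi_t\psi(w_t)],\qquad c_t=\eta\,\E e_t+\eta^2\Gamma^2/2,
\]
and let $a_t=c_t=0$ for $t>T$. Then $\sum_tc_t\le5\eta\epsilon T$. Take expectations in~\eqref{eq:step} at a minimizer $w$ of $\psi$, use~\eqref{eq:subgrad}, and sum over $t\le T$. This gives $\sum_ta_t\le\log(m+1)+\sum_tc_t$. Therefore
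\[
Q:=\sum_t(a_t+c_t)=O\Big(\log\frac{2(m+1)}\delta\Big).
\]

\emph{Increments.} Apply~\eqref{eq:step} and~\eqref{eq:subgrad} at the times $t'=t,\dots,t+k-1$ with $w=w_t$, which is $\mathcal F_{t'}$-measurable. The weights do not move at times $t'>T$. Since $\chi_{t'}\le\chi_t$ and $\psi\ge0$, we get
\[
\E\KL(w_t\|w_{t+k})\le ka_t+\sum_{t'=t}^{t+k-1}c_{t'}.
\]
Let $z_{t,i}=\sqrt{w_{t,i}}$. Summing over $t$ and using $\Hel\le\KL$ gives
\begin{equation}\label{eq:incr}
\E\sum_{t\ge1}\sum_i(z_{t,i}-z_{t+k,i})^2\le kQ\qquad\text{for every }k\ge1.
\end{equation}

\emph{Chaining.} Let $\ell=\lceil\log_2T\rceil$ and $z^{(j)}_{t,i}=2^{-j}\sum_{t'=t}^{t+2^j-1}z_{t',i}$. By Jensen's inequality, for $t\le T$,
\[
\big(z^{(j)}_{t,i}-z^{(j+1)}_{t,i}\big)^2\le2^{-j-2}\sum_{t'\ge1}(z_{t',i}-z_{t'+2^j,i})^2,\qquad
\big(z^{(\ell)}_{t,i}\big)^2\le2^{-\ell}\sum_{t'\le2^{\ell+1}}w_{t',i}.
\]
Neither right-hand side depends on $t$. By telescoping and Cauchy--Schwarz,
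\[
w_{t,i}\le2\big(z^{(\ell)}_{t,i}\big)^2+2\ell\sum_{j=0}^{\ell-1}\big(z^{(j)}_{t,i}-z^{(j+1)}_{t,i}\big)^2.
\]
Maximize over $t\le T$, sum over $i$ and use~\eqref{eq:incr}. The result is $\E\sum_i\max_{t\le T}w_{t,i}\le4+\ell^2Q/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We take $\epsilon\le1/4$ and prove the theorem with error $4\epsilon$ and failure probability $5\delta$. Rescaling gives the statement. Run Algorithm~\ref{alg} with thresholds $b_i+\zeta$ to obtain $\pi^{\mathrm s}$, and with thresholds $b_i$ to obtain $\bar\pi$.

\emph{Optional pruning.} We apply recombination~\cite{litterer} to each run. Its output corresponds to a distribution over the indices $t\le\tau$. Suppose the support has at most $2^j(m+2)$ indices, with $j\ge1$. Split it into at most $2(m+2)$ groups of at most $2^{j-1}$ indices. For each group, estimate the conditional mean of $(J(\pi_t),H(\pi_t))\in\mathbb R^{m+1}$ to within $\epsilon'=\epsilon/(4\Lambda\lceil\log_2T\rceil)$ in every coordinate. For this we average pair estimates with bias at most $\epsilon'/2$.

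By Carath\'eodory's theorem, the groups can be reweighted so that at most $m+2$ of them remain and the estimated overall mean is unchanged. Each coordinate of the true mean moves by at most $2\epsilon'$, and $j$ drops by one. After at most $\lceil\log_2T\rceil$ stages, at most $m+2$ indices remain, that is, at most $2m+4$ models. The middle expression in Lemma~\ref{lem:pen}, with the new weights, has dropped by at most $\epsilon$. By Hoeffding's inequality, $\Ot((m+1)^2e^B/(\zeta^2\epsilon^2))$ labels make all these estimates accurate with probability at least $1-\delta$.

With or without pruning, with probability at least $1-4\delta$ both outputs satisfy
\begin{equation}\label{eq:pen3}
J(\pi)-\Lambda v(\pi)\ge\Dp-3\epsilon,
\end{equation}
each for its own thresholds.

\emph{Removing the violation.} The policy of Assumption~\ref{as:slater} is feasible for the raised thresholds, so their dual value is at least its objective value. The values of $J$ on mixtures of $\Pip$ lie in an interval of length $R$. By~\eqref{eq:pen3}, $\pi^{\mathrm s}$ therefore violates the raised thresholds by at most $(R+1)/\Lambda=\zeta/2$. For the original thresholds, this says $H_i(\pi^{\mathrm s})\ge\zeta/2$ for all $i$.

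Estimate each $H_i(\bar\pi)$ to within $\epsilon/(2\Lambda)$, with total failure probability $\delta$, from $O(T)$ pair estimates per constraint. This gives a number $\widehat v$ with $v(\bar\pi)\le\widehat v\le v(\bar\pi)+\epsilon/\Lambda$. Return
\[
\widehat\pi=(1-\alpha)\bar\pi+\alpha\pi^{\mathrm s},\qquad\alpha=\frac{\widehat v}{\widehat v+\zeta/2}.
\]
Then $H_i(\widehat\pi)\ge-(1-\alpha)\widehat v+\alpha\zeta/2=0$. By concavity and~\eqref{eq:pen3},
\[
J(\widehat\pi)\ \ge\ J(\bar\pi)-\alpha R\ \ge\ J(\bar\pi)-\Lambda\widehat v\ \ge\ \Dp-4\epsilon.
\]

\emph{Cost.} There are at most $4T$ alignment calls. By Lemma~\ref{lem:traj}, the expected number of opened sessions is $\Ot(n)$. The decision to open a session is made without seeing it, so it is independent of that session's cost. By Lemma~\ref{lem:batch}, the sessions use $\Ot((C+e^B)n)$ labels in expectation. The other $O(mT)$ pair estimates use $O(mTe^B)$ labels in expectation. This proves~\eqref{eq:upper}. \qed

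\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For the upper bound on $N^\star$, apply Theorem~\ref{thm:upper} with $\delta=0.05$ and stop at $20$ times the bound on the expected cost.

In the lower bounds, $\pref$ is uniform and unspecified scores are zero. We use three elementary facts. First, by Taylor's theorem, the KL divergence between labels with score differences $z$ and $z'$ is at most $\frac12(z-z')^2\max\sigma'$. The maximum is over the interval between $z$ and $z'$, and $\sigma'(z)\le\min(1/4,e^{-|z|})$. Second, $\log\cosh z\ge\min(z,z^2)/3$ for $z\ge0$. Third, the Gibbs policy $\pi_f\propto\pref e^{f/\beta}$ maximizes $\E_x\E_\pi f-\beta\KL(\pi\|\pref)$, and any $\pi$ falls short by exactly $\beta\KL(\pi\|\pi_f)$.

\paragraph{The term $N_1$: common construction.}
Two prompts $x_a,x_b$ have mass $1/4$ each and responses $\{0,1\}$. Set
\begin{align*}
r(x_a,y)&=1-y, & g_1(x_a,y)=g_2(x_a,y)&=8\zeta y,\\
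r(x_b,y)&=(\beta\log3)\,y, & g_i(x_b,y)&=y\quad(i\ge3).
\end{align*}
The remaining mass is split equally among $S=\lfloor(d-1)/\log|\Omega|\rfloor$ blocks, where $\Omega$ is a finite set. Block $k$ has a hidden value $\omega_k\in\Omega$ that affects only $g_1$ and $g_2$, through a perturbation of size $\rho=8\zeta\vartheta$. Below we choose $\vartheta\le320$, so $\rho\le1/32$.

Put $\lambda=1/(16\zeta)$, so that $2\lambda\rho=\vartheta$. Let $\pi^\omega$ be the Gibbs policy of $r+\lambda(g_1+g_2)$. It is uniform at $x_a$, and $\pi^\omega(1|x_b)=3/4$. In both families below, $G_1(\pi^\omega)=G_2(\pi^\omega)$ equals a number $b\in[0,\rho]$ that does not depend on $\omega$. Set every threshold to $b$. For $i\ge3$ we have $H_i(\pi^\omega)=1/16-b\ge\zeta$. Thus $\pi^\omega$ is feasible and satisfies complementary slackness, so it is optimal among all policies.

Changing $\pi^\omega$ to answer $1$ at $x_a$ gives margin at least $\zeta$ in every constraint. Let $\Pip$ consist of all the $\pi^\omega$ and these modifications. Then $|\Pip|\le2|\Omega|^S\le e^d$.

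If $\widehat\pi$ is feasible and $\epsilon$-optimal, then
\begin{equation}\label{eq:klsmall}
\beta\KL(\widehat\pi\|\pi^\omega)=J(\pi^\omega)-J(\widehat\pi)-\lambda\big(H_1(\widehat\pi)+H_2(\widehat\pi)\big)\le\epsilon.
\end{equation}
Block $k$ contributes $(V-V_{\omega_k}(\widehat\pi))/(2S)$ to the left-hand side. Here $V_o(\pi)$ is the Lagrangian on a block with hidden value $o$, normalized as below, and $V$ is its maximum. Say that $\pi$ \emph{solves} the block for $o$ if $V_o(\pi)>V/2$. Each family will have three properties:
\begin{enumerate}
\item[(i)] $V\ge40\epsilon$.
\item[(ii)] Any policy solves a given block for at most half of the values $o\in\Omega$.
\item[(iii)] For any query in a block, the KL divergence of the unperturbed label law from the law under $o$, averaged over $o\in\Omega$, is at most a number $I$.
\end{enumerate}

Let $\omega$ be uniform, and consider a successful algorithm that uses at most $N$ labels on criteria $1$ and $2$. By~\eqref{eq:klsmall} and (i), a correct output solves at least $0.9S$ blocks for their true values. So the expected number of solved blocks is at least $0.81S$.

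At most $S/8$ blocks receive more than $8N/S$ of these labels. Fix a block $k$ and the other hidden values, and abort the algorithm if it tries to exceed this quota in block $k$. Let $P_o$ be the law of the run when $\omega_k=o$, and let $P_\circ$ be its law when the block is unperturbed. By the chain rule and (iii), the average of $\KL(P_\circ\|P_o)$ is at most $8NI/S$. By (ii) and Pinsker's inequality, block $k$ is solved within its quota with probability at most $1/2+\sqrt{4NI/S}$. Hence $0.81\le1/8+1/2+\sqrt{4NI/S}$, and
\begin{equation}\label{eq:blocks}
N\ge\frac{S}{120\,I}.
\end{equation}

\paragraph{The family that gives $e^B$.}
Let $\Omega=\{-1,1\}$ and $\vartheta=240\sqrt{\epsilon\bar\beta}$. A block consists of two equally likely prompts $x^\pm$ with responses $\{0,1\}$. Under the value $o$, choose scores in $[0,B]$ with
\[
g_1(x^\pm,1)-g_1(x^\pm,0)=(B-1)\pm o\rho,\qquad g_2(x^\pm,1)-g_2(x^\pm,0)=-(B-1)\pm o\rho.
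\]
The Gibbs policy answers $1$ at $x^\pm$ with probability $\sigma(\pm o\vartheta/\beta)$. The terms in $B-1$ cancel between the two prompts, so $b=\frac\rho2(\sigma(\vartheta/\beta)-\frac12)$. All density ratios are at most $2$. We have
\[
V_o(\pi)=\frac12\sum_\pm\Big[\pm o\vartheta\big(\pi(1|x^\pm)-\tfrac12\big)-\beta\KL\big(\pi(\cdot|x^\pm)\|\pref(\cdot|x^\pm)\big)\Big],
\]
and $V=\beta\log\cosh(\vartheta/(2\beta))\ge40\epsilon$. Property (ii) holds because $V_1+V_{-1}\le0$. Property (iii) holds with $I=\rho^2e^{2-B}/2$. By~\eqref{eq:blocks}, $N$ is at least a constant times $e^Bd/(\zeta^2\epsilon\bar\beta)$. This already gives the term $N_1$ when $C<30$.

\paragraph{The family that gives $C$.}
Let $C\ge30$. A block is one prompt $x$ with response set $\Omega=\{1,\dots,A\}$, and $g_1(x,y)=g_2(x,y)=\rho\one\{y=o\}$. By symmetry, $b$ does not depend on $\omega$. We have
\[
V_o(\pi)=\vartheta\pi(o|x)-\beta\KL\big(\pi(\cdot|x)\|\pref(\cdot|x)\big),\qquad V=\beta\log\Big(1+\frac{e^{\vartheta/\beta}-1}A\Big).
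\]
\begin{itemize}
\item If $\epsilon\le\beta/160$, take $\vartheta=\beta\log C$ and $A=\lfloor(C-1)\beta/(80\epsilon)\rfloor\ge C-1$. Then $V\ge\beta(C-1)/(2A)\ge40\epsilon$, and $AV\ge4\vartheta$ because $C\ge30$. The density ratios on the block are at most $e^{\vartheta/\beta}=C$.
\item Otherwise take $\vartheta=320\,\epsilon\log C$ and $A=\lfloor C\rfloor$. Then $V\ge\vartheta-\beta\log A\ge\vartheta/2\ge40\epsilon$, and again $AV\ge4\vartheta$. The density ratios on the block are at most $A\le C$.
\end{itemize}
In both cases, solving the block for $o$ requires $\pi(o|x)>V/(2\vartheta)\ge2/A$, which gives (ii). A query involves at most two responses, so (iii) holds with $I=\rho^2/(4A)$. Moreover $A\le C/\epsilon$, and $A/\vartheta^2$ is at least a constant times $C/(\epsilon\bar\beta\log^2C)$. By~\eqref{eq:blocks}, $N$ is at least a constant times $Cd/(\zeta^2\epsilon\bar\beta\log^3(C/\epsilon))$.

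\paragraph{The term $N_2$.}
Now use only $x_a$ and $x_b$, with mass $1/2$ each. In instance $0$, for all $i\ge1$,
\[
r(x_a,y)=1-y,\qquad g_i(x_a,y)=8\zeta y,\qquad r(x_b,y)=0,\qquad g_i(x_b,y)=By.
\]
Put $\lambda=1/(8\zeta)$, and let $\pi^0$ be the Gibbs policy of $r+\lambda g_1$. It is uniform at $x_a$, and $\pi^0(1|x_b)\ge3/4$. Set every threshold to $G_1(\pi^0)\ge B/8$. Let $\pi^1$ agree with $\pi^0$ at $x_b$ and answer $1$ at $x_a$. Put $\Pip=\{\pi^0,\pi^1\}$.

Instance $i\ge1$ differs only in that $g_i(x_b,1)=B-\rho$, where now $\rho=160\zeta\epsilon$. In every instance, $\pi^1$ has margin at least $2\zeta-\rho/4\ge\zeta$.

Let $\pi$ be feasible in instance $i$. The prompt $x_a$ contributes at most $2\zeta$ to $G_i(\pi)$, so $\frac12(\pi(1|x_b)-\frac12)\ge1/10$. In instance $0$, therefore, $H_1(\pi)=H_i(\pi)\ge\rho/10$, and
\[
J(\pi)\le J(\pi^0)-\lambda H_1(\pi)\le J(\pi^0)-2\epsilon.
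\]
So no output is correct in both instance $0$ and instance $i$. The laws $P_0$ and $P_i$ of a successful algorithm thus give some event probabilities at least $0.9$ and at most $0.1$, which forces $\KL(P_0\|P_i)\ge1$. Only labels on criterion $i$ contribute to this divergence, each at most $\rho^2e^{1-B}/2$. Their expected number under $P_0$ is therefore at least $2e^{B-1}/\rho^2$. Summing over $i$ gives the term $N_2$.

Adding the optimal policies of instances $1,\dots,m$ to $\Pip$ does not affect this argument, and $m+2\le e^d$. So the bound also holds under the promise in the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:need}}

(a) In the construction for $N_1$, all thresholds are equal. Hence any two constraints can play the roles of $1$ and $2$ without changing what the learner knows in advance. If the budgets add up to $N$, some two constraints have a joint budget of at most $2N/m$. Inequality~\eqref{eq:blocks} counts only their labels, so $2N/m$ is at least a constant times $N_1$.

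(b) Use instances $0$ and $1$ of the construction for $N_2$, with $\Pip=\{\pi^0,\pi^1\}$ and any $\rho\in(0,4\zeta]$. In instance $1$, $\pi^0$ is infeasible. In instance $0$, $\pi^1$ is suboptimal by at least $1/4$. As before, the algorithm needs $2e^{B-1}/\rho^2$ labels. Let $\rho\to0$.

(c) Take $S$ equally likely prompts with responses $\{0,1\}$ and uniform $\pref$. Each prompt $x$ has an angle $\varphi_x$, and
\[
r(x,1)-r(x,0)=\log\frac{5+4\cos\varphi_x}{5-4\cos\varphi_x}=4\sum_{l\text{ odd}}\frac{\cos(l\varphi_x)}{l\,2^l}.
\]
This difference lies in $[-3,3]$, and response $1$ wins with probability $(5+4\cos\varphi_x)/10$. Let $j\in\{k+1,k+2\}$ be odd. Under the prior $\pm$, the angles are independent, with density $1\pm\cos(j\varphi)$ relative to the uniform law on the circle. The mean score difference is then $\pm\mu$, where $\mu=2^{1-j}/j$.

Let $\Pip$ consist of the two policies with $\pi(1|x)\equiv\sigma(\pm\mu/\beta)$. Under either prior, as $S\to\infty$, the value $\Pp$ converges in probability to
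\[
\beta\log\cosh\frac{\mu}{2\beta}\ \ge\ \frac{\mu^2}{12}\ >\ \epsilon.
\]
The probability of any transcript is a polynomial of degree at most $k<j$ in each $\cos\varphi_x$. Such polynomials are orthogonal to $\cos(j\varphi_x)$, so the output $\widehat\pi$ has the same law under both priors. Put $a=\E_x\widehat\pi(1|x)-1/2$. For one of the two signs, $\pm a\le0$ with probability at least $1/2$.

Given the transcript, the angles of unqueried prompts still follow the prior. With a fixed budget, Chebyshev's inequality therefore gives $J(\widehat\pi)\le\pm\mu a+o(1)$ in probability as $S\to\infty$. For large $S$, the algorithm fails with probability above $0.4$ under that prior, and hence on some instance. \qed

\end{document}
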